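\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Tr}{Tr}

\title{The Size of Semidefinite Sub-problems in High-Order Regularization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor methods with sum-of-squares (SoS) Taylor models increase the regularization until the model is SoS-convex, so that the sub-problem becomes a semidefinite program (SDP) of polynomial size. We ask whether some other SDP could work with only the dimension-free regularization that convexity requires. We prove that the answer is yes for models of order three and four, and no for every higher order. For $p=3,4$, we give exact SDP representations of polynomial size with explicit weights that do not depend on the dimension $n$. For $p\ge5$, there are strongly convex Taylor models, with derivative bounds independent of $n$, whose SDP representations all have size greater than $2^{n^c}$ unless the weight exceeds $n^c$. Here $c>0$ is an absolute constant. In particular, some strongly convex polynomials of degree six cannot be approximated to a fixed accuracy on the unit ball by any SDP of size $2^{n^c}$, although gradient descent minimizes them at a dimension-free linear rate. The lower bound is unconditional and covers all SDP formulations. Its main ingredient is that a positive semidefinite matrix function of order $r$, after slight Gaussian smoothing, is close to an SoS-matrix of degree polylogarithmic in $r$.
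\end{abstract}

\section{Introduction}

High-order methods for the problem
\[
\min_{x\in\R^n} f(x)
\]
compute each step from the Taylor polynomial $T_p(x,s)=f(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[s]^j$, with $p\ge3$, to which a power of the Euclidean norm $\|s\|$ is added. Their evaluation complexity is independent of $n$ \cite{Birgin}. If $f$ is convex, a weight proportional to the Lipschitz constant of $\nabla^pf$ makes the model convex \cite{Nesterov}.

Ahmadi, Chaudhry and Zhang \cite{ACZ} proposed a way to solve the sub-problems by semidefinite programming (SDP). With $p'$ the smallest even integer greater than $p$, they use the model
\begin{equation}\label{model}
m_\sigma(s)=T_p(x,s)+\frac{\sigma}{p'}\|s\|^{p'}
\end{equation}
with the least weight $\bar\sigma$ that makes it SoS-convex. This means that its Hessian is an SoS-matrix, that is, equal to $V(s)^TV(s)$ for a polynomial matrix $V$. Such a model has an SDP representation of size polynomial in $n$ \cite{HN}. Cartis and Zhu \cite{CZ} placed these models in an adaptive framework and proved global complexity bounds. Their analysis rests on the estimate
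\begin{equation}\label{CZbound}
\bar\sigma\le\max\{\delta p'/2,\ C_R\,\delta^{3-p'}\},
\end{equation}
where $\delta>0$ is a lower bound on the eigenvalues of the (possibly shifted) Hessian. The dependence of $C_R$ on $n$ is not quantified. They also observe that their convex result needs strong convexity, which \cite{Nesterov} does not.

Both issues come from SoS-convexity, which is stronger than convexity \cite{AP} and is only one way to obtain an SDP. This leaves a basic question. \emph{Does a Taylor model, regularized only as much as convexity requires, have an SDP representation of polynomial size?}

Known results do not decide this. Helton and Nie \cite{HN} give finite representations under curvature assumptions, and Scheiderer \cite{Sch} strengthens these to second-order cone representations, but neither gives polynomial size. Computational hardness offers no obstruction, because convex polynomials can be minimized approximately in polynomial time \cite{SSW}. The superpolynomial lower bounds of Lee, Raghavendra and Steurer \cite{LRS} concern combinatorial polytopes. The algebraic-degree bound of \cite{FS} is at most polynomial in $n$ in our setting.

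We answer the question for every order. Our contributions are the following.

\begin{enumerate}
\item \emph{For $p=3,4$, dimension-free weights suffice.} Let $\nabla^2f(x)\succeq\delta I$, and let $\Lambda_j$ bound the norm of $\nabla^jf(x)$. Then \eqref{model} has an exact SDP representation of polynomial size if
\[
\sigma\ge\frac{\Lambda_3^2}{\delta}\quad(p=3),\qquad
\sigma\ge\frac{26}{\delta}\Big(\Lambda_4+\frac{\Lambda_3^2}{\delta}\Big)^2\quad(p=4).
\]
Up to absolute constants, these weights are needed in the worst case just to make the model convex. For $p=3$ and convex $f$, strong convexity is unnecessary. See Theorems \ref{thm:p3} and \ref{thm:p4}.

\item \emph{For $p\ge5$, no SDP formulation achieves this.} There are Taylor polynomials with $\delta=1$ and all $\Lambda_j\le1$ such that \eqref{model} is strongly convex for every $\sigma\ge1$, but has no SDP representation of size $2^{n^c}$ for any $\sigma\le n^c$. The bound also holds for approximate representations. This is our main result, Theorem \ref{thm:main}. To our knowledge, it is the first superpolynomial lower bound on the SDP size of convex polynomials of fixed degree.
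\end{enumerate}

Section \ref{sec:prelim} defines SDP representations. Section \ref{sec:upper} proves the upper bounds and Section \ref{sec:lower} the lower bound. Section \ref{sec:conseq} draws consequences for algorithms, and Section \ref{sec:concl} concludes.

Among other recent work on these methods, \cite{tVdK} extends \cite{ACZ} to constrained problems and \cite{Cai} globalizes an SDP-based third-order Newton method. The papers \cite{ZC,CZ26} study when regularization makes the SoS relaxation of a nonconvex model exact. These works analyse particular SDPs, whereas our lower bound concerns all of them.

\section{Taylor Models and Their SDP Representations}\label{sec:prelim}

For a tensor of order $j$, we write $\|\cdot\|_{[j]}$ for its largest absolute value on $j$ unit vectors. The Bregman divergence of a differentiable function $F$ is
\[
D_F(y,x)=F(y)-F(x)-\nabla F(x)^T(y-x).
\]

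\begin{definition}\textbf{(SDP representation)}
A set $S$ has an SDP representation of size $r$ if
\[
S=\{z:\ \mathcal A(z,w)=0\text{ and }\mathcal B(z,w)\succeq0\text{ for some }w\},
\]
where $\mathcal A,\mathcal B$ are affine and $\mathcal B$ takes values in the symmetric matrices of order at most $r$. An SDP representation of a function is one of its epigraph.
\end{definition}

\begin{remark}\textbf{(Scope of the definition)}
The coefficients may depend on the function in any way, and the number of auxiliary variables is unrestricted. A representation of $m_\sigma$ solves the sub-problem for every value of the gradient $\nabla f(x)$, which enters only the objective of the SDP. Some such requirement is necessary, since a single minimizer can always be written into a trivial SDP. We use the usual calculus of representations \cite{BN}: sizes add under sums and intersections, affine substitutions do not increase the size, and a fixed even convex polynomial applied to $\|s\|$ has size $\mathcal O(n)$.
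\end{remark}

\begin{definition}\textbf{(PSD factorization)}
A kernel is a real function $K(y,x)$. Its rank is the least number of terms in an expression $\sum_ia_i(y)b_i(x)$. A PSD factorization of size $r$ is an identity $K(y,x)=\Tr A(y)B(x)$, with Borel functions $A,B$ taking positive semidefinite $r\times r$ values.
\end{definition}

A sum of squares of Borel kernels has a PSD factorization whose size is the sum of their ranks. The next lemma collects the forms we need of the factorization theorem \cite{GPT,FMPTW} and of the rescaling theorem \cite{BDP}. A proof is included in Appendix \ref{app:fact}.

\begin{lemma}\label{lem:fact}\textbf{(Representations and factorizations)}
Let $F$ be a convex polynomial on $\R^n$.
\begin{enumerate}
\item If $D_F$ has a PSD factorization of size $r$, then $F$ has a representation of size $r+1$.
\item Let $S=\{F\le\gamma\}$ be compact, with $\gamma>\min F$. If $D_F$ has a PSD factorization of size $r$ on $\partial S\times\partial S$, then $S$ has a representation of size $r$.
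\item Let $\widetilde F$ have a representation of size $r$, and let $|\widetilde F-F|\le\varepsilon$ on a closed ball $\mathbb B$. Then $D_F+2\varepsilon$ has a PSD factorization of size $r+n+2$ on $\mathbb B\times\mathbb B$.
\item If a kernel $K\le\Delta$ has a PSD factorization of size $r$, then $K=r\Delta\Tr A(y)B(x)$ for Borel functions $A,B$ of order $r$ with $0\preceq A,B\preceq I$.
\end{enumerate}
\end{lemma}

\section{A Dimension-Free Bound on the Regularization Parameter}\label{sec:upper}

In this section, $x$ and $y$ denote two arguments of a model, and $h=y-x$. A general factorization may use any valid matrix inequality in $y$, whether or not it has an SoS certificate. We exploit this freedom.

\subsection{Third-Order Models}

\begin{theorem}\label{thm:p3}\textbf{(Representation for $p=3$)}
Let $p=3$, and suppose that $m_{\sigma_0}$ is convex, with $\sigma_0\ge0$. Then $m_\sigma$ has an SDP representation of size $\mathcal O(n^2)$ for every $\sigma\ge4\sigma_0$. In particular, this holds in the following cases:
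\begin{enumerate}
\item the Hessian at the expansion point is $\succeq\delta I$, the third derivative has norm at most $\Lambda_3$, and $\sigma\ge\Lambda_3^2/\delta$;
\item $f$ is convex, $\nabla^3f$ is $L_3$-Lipschitz, and $\sigma\ge2L_3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $T$ for the cubic part of the model and $\psi=\frac14\|\cdot\|^4$. In
\[
D_F(y,x)=\int_0^1(1-t)\nabla^2F(x+th)[h]^2\,dt,
\]
the Hessian is affine in $t$ for $F=T$ and quadratic in $t$ for $F=\psi$. Checking on $1,t,t^2$ gives the exact formulas
\begin{align*}
D_T&=\big(\tfrac13\nabla^2T(x)+\tfrac16\nabla^2T(y)\big)[h]^2,\\
D_\psi&=\big(\tfrac1{12}\nabla^2\psi(x)+\tfrac1{24}\nabla^2\psi(y)+\tfrac38\nabla^2\psi(z)\big)[h]^2,\qquad z=x+h/3.
\end{align*}
We may increase $\sigma_0$ so that $\sigma=4\sigma_0$. Then
\[
D_{m_\sigma}=\tfrac13\nabla^2m_{\sigma_0}(x)[h]^2+\tfrac16\nabla^2m_{\sigma_0}(y)[h]^2+\tfrac32\sigma_0\big(\|z\|^2\|h\|^2+2(z^Th)^2\big).
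\]
Taking matrix square roots, each of the first two terms is a sum of $n$ squares of rank at most $n+1$. The last consists of $n^2$ squares of rank at most $4$ and one square of rank $\mathcal O(n)$. Lemma \ref{lem:fact}(1) gives the representation.

In Case 1, $\nabla^2m_{\sigma_0}(s)\succeq(\delta-\Lambda_3\|s\|+\sigma_0\|s\|^2)I$, so we can take $\sigma_0=\Lambda_3^2/(4\delta)$. In Case 2, $\nabla^2T(s)\succeq-\frac12L_3\|s\|^2I$ by Taylor's theorem, as in \cite{Nesterov}, so we can take $\sigma_0=L_3/2$.
\end{proof}

The fact that a cubic has an affine Hessian also underlies the SDP of Ahmadi and Zhang \cite{AZ} for local minimizers of cubics.

\subsection{Fourth-Order Models}

For a quartic, the Hessians at $x$ and $y$ no longer determine the divergence. We control the remaining term by iterating an operator that is almost symmetric, in the spirit of the theorem on symmetrizable operators in \cite{Lax}.

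\begin{lemma}\label{lem:quartic}\textbf{(Regularized quartic forms)}
Let $\M$ be a symmetric tensor with $\|\M\|_{[4]}\le1$. Then $F(s)=32\|s\|^4+\M[s]^4$ has an SDP representation of size $n^{\mathcal O(1)}$.
\end{lemma}

\begin{proof}
Let $x,y$ range over the unit ball. Write $K\sqsubseteq K'$ if $K'-K$ is a sum of polynomially many squares of kernels of polynomial rank. Let $\xi,\zeta,\xi_i$ be vectors of such kernels. If a matrix $V$ depends only on $x$, or only on $y$, and $\|V\|\le\gamma$, then
\begin{equation}\label{rules}
\|V\xi\|^2\sqsubseteq\gamma^2\|\xi\|^2,\qquad
\pm2\zeta^TV\xi\sqsubseteq\gamma(\|\xi\|^2+\|\zeta\|^2),\qquad
\Big\|\sum_{i=1}^k\xi_i\Big\|^2\sqsubseteq k\sum_{i=1}^k\|\xi_i\|^2.
\end{equation}
These follow by taking the square root of $\gamma^2I-V^TV$ and completing squares. We use them polynomially many times, with $k\le2n$.

Set $\theta=1/20$ and $H(x)=\M[x,x]$, and define vector fields by
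\[
u_0(x)=x,\qquad u_{j+1}(x)=\theta H(x)u_j(x).
\]
Thus $\|u_j\|\le\theta^j$. For a field $u$, write $\Delta u=u(y)-u(x)$. Put $E_j=\|\Delta u_j\|^2$, so that $E_0=\|h\|^2$.

\smallskip\noindent\textbf{Step 1 (a dimension-dependent bound).}
Since $H(y)-H(x)=\M[x+y,h]$, with $e_i$ the coordinate vectors we have
\[
\Delta u_{j+1}=\theta H(y)\Delta u_j+\theta\sum_{i=1}^nh_i\big(\M[x,e_i]+\M[y,e_i]\big)u_j(x).
\]
By \eqref{rules}, $E_{j+1}\sqsubseteq2\theta^2E_j+8n\theta^{2j+2}E_0$. Induction gives $E_j\sqsubseteq n2^{-j}E_0$. Hence, for $J=2+\lceil\log_2n\rceil$,
\begin{equation}\label{endpoint}
E_J\sqsubseteq E_0.
\end{equation}

\noindent\textbf{Step 2 (approximate symmetry).}
For any fields $u,v$, direct expansion gives
\[
\langle\Delta(Hu),\Delta v\rangle-\langle\Delta u,\Delta(Hv)\rangle
=\M[x+y,h,u(x),v(y)]-\M[x+y,h,u(y),v(x)].
\]
Split $x+y$ into its two terms. By the symmetry of $\M$, the right-hand side equals
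\[
\M[x,u(x),h,\Delta v]-\M[x,v(x),h,\Delta u]+\M[y,u(y),h,\Delta v]-\M[y,v(y),h,\Delta u].
\]
In each term, the first two arguments depend on a single point, so \eqref{rules} applies. Take $u=u_{j-1}$ and $v=u_j$, and multiply by $2\theta$. The left-hand side becomes $2E_j-2\langle\Delta u_{j-1},\Delta u_{j+1}\rangle$, and we obtain
\begin{equation}\label{second}
2E_j-E_{j-1}-E_{j+1}\sqsubseteq2\theta^j(2E_0+E_{j-1}+E_j),\qquad1\le j<J.
\end{equation}

\noindent\textbf{Step 3 (a maximum principle).}
Suppose that nonnegative numbers $E_0,\dots,E_J$ satisfy \eqref{endpoint} and \eqref{second} as ordinary inequalities, and let $E_*$ be their maximum. The Green function of the second difference is $\min(i,j)(J-\max(i,j))/J$, which lies in $[0,j]$. Therefore
\[
E_*\le E_0+8E_*\sum_{j\ge1}j\theta^j\le E_0+\tfrac12E_*,
\]
and so $E_1\le2E_0$. By Farkas' lemma, this inequality is a nonnegative combination of \eqref{endpoint}, \eqref{second} and $E_j\ge0$. The same combination of kernels gives $E_1\sqsubseteq2E_0$.

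\smallskip\noindent\textbf{Step 4 (the representation).}
For $Q(s)=\M[s]^4$, expansion gives
\[
D_Q=2\theta^{-1}\langle\Delta u_1,h\rangle+H(x)[h]^2-H(y)[h]^2.
\]
Hence $-D_Q\sqsubseteq20(E_1+E_0)+2E_0\sqsubseteq62\|h\|^2$. Also,
\[
D_{\|\cdot\|^4}=(\|y\|^2-\|x\|^2)^2+2\|x\|^2\|h\|^2.
\]
The form $F$ is convex, and $S=\{F\le31\}$ lies in the unit ball. On $\partial S$ we have $\|x\|^4\ge31/33$, so $64\|x\|^2\ge62$. Thus $0\sqsubseteq D_F$ on $\partial S\times\partial S$, and Lemma \ref{lem:fact}(2) represents $S$ with polynomial size. Homogenizing this representation represents the gauge $\gamma_S$ of $S$. Finally, $F=31\gamma_S^4$.
\end{proof}

\begin{theorem}\label{thm:p4}\textbf{(Representation for $p=4$)}
Let $p=4$. Suppose that the Hessian at the expansion point is $\succeq\delta I$, with $\delta>0$, and that the third and fourth derivatives have norms at most $\Lambda_3,\Lambda_4$. If
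\[
\sigma\ge\frac{26}{\delta}\Big(\Lambda_4+\frac{\Lambda_3^2}{\delta}\Big)^2,
\]
then $m_\sigma$ has an SDP representation of size $n^{\mathcal O(1)}$.
\end{theorem}

\begin{proof}
Let $T$ be the cubic Taylor polynomial, let $\M$ be the fourth derivative, and put $b=\Lambda_3^2/(2\delta)+\frac43\Lambda_4$. Then
\[
m_\sigma(s)=\Big(T(s)-\frac\delta4\|s\|^2+\frac{\Lambda_3^2}{2\delta}\|s\|^4\Big)+\frac{\M[s]^4+32\Lambda_4\|s\|^4}{24}+\phi(\|s\|),
\]
where $\phi(t)=\frac\delta4t^2-bt^4+\frac\sigma6t^6$. Theorem \ref{thm:p3}, with $\delta/2$ in place of $\delta$, represents the first term. Lemma \ref{lem:quartic} represents the second. The even polynomial $\phi$ is convex, because $\phi''(t)=\frac\delta2-12bt^2+5\sigma t^4$ and $144b^2\le10\delta\sigma$.
\end{proof}

\begin{remark}\textbf{(Comparison with the SoS weight)}
Theorems \ref{thm:p3} and \ref{thm:p4} have the same dependence on small $\delta$ as \eqref{CZbound}, with constants independent of $n$. The SoS weight cannot satisfy such bounds. Indeed, an SoS-convex polynomial with zero value and gradient at the origin is SoS \cite{HN}. For $\frac12\|s\|^2+\M[s]^p+\frac\sigma{p'}\|s\|^{p'}$, this gives an SoS bound of fixed degree for $-\M[s]^p$ on the sphere. For Gaussian tensors, such bounds exceed the true norm by a power of $n$ \cite{HKPRSS,PR}.
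\end{remark}

\section{A Lower Bound for Models of Order Five and Higher}\label{sec:lower}

Let $n=5N$ and write $s=(s_1,\dots,s_5)$ with $s_i\in\R^N$. Let $W\in\R^{N^5}$ have independent standard Gaussian entries, and define
\begin{equation}\label{qdef}
\bar q(s)=N^{-1/2}W[s_1,s_2,s_3,s_4,s_5],\qquad q=\kappa\bar q,\qquad\kappa=\tfrac1{1440}.
\end{equation}
A union bound over $\frac1{10}$-nets of the five unit spheres shows that
\[
\G=\{W:\|W\|_{[5]}\le12\sqrt N\}
\]
has probability at least $1-e^{-N}$. On $\G$ we have $\|\nabla^5q\|_{[5]}\le5!\cdot12\kappa=1$.

The proof has three parts.
\begin{enumerate}
\item In Section \ref{sec:smooth}, we show that smoothing turns positive semidefinite matrix functions into SoS-matrices of low degree.
\item In Section \ref{sec:planted}, we construct a distribution of a tensor and two points under which the Bregman divergence is negative. It looks Gaussian to low-degree polynomials that see the tensor and only one of the points.
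\item In Section \ref{sec:overall}, we turn small SDPs into an SoS identity that this distribution contradicts.
\end{enumerate}
The use of entropy to simplify PSD factors goes back to \cite{LRS}. Testing SoS identities against a planted distribution is the pseudo-calibration idea of \cite{BHKKMP,HKPRSS}.

\subsection{Smoothing Positive Semidefinite Matrix Functions}\label{sec:smooth}

On a Gaussian space, let
\[
U_tA(y)=\E_gA\big(e^{-t}y+\sqrt{1-e^{-2t}}\,g\big)
\]
be the Ornstein--Uhlenbeck semigroup. For matrix functions, $\|A\|_2^2=\E\|A\|_F^2$. We use hypercontractivity \cite{Janson}: a polynomial $F$ of degree at most $k$ satisfies
\begin{equation}\label{hyper}
\|F\|_u\le(u-1)^{k/2}\|F\|_2,\qquad u\ge2.
\end{equation}
The following approximation lemma is proved in Appendix \ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $\alpha$ be a Borel function with $|\alpha|\le1$, let $0<\tau\le1$, and let $\ell\in\mathbb N$. There is a polynomial $\hat\beta$ of degree at most $\ell$ such that $\|U_\tau\alpha-\hat\beta\|_4\le2\tau^{-2}e^{-\ell\tau^2/3}$.
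\end{lemma}

\begin{lemma}\label{lem:smooth}\textbf{(Smoothing produces SoS-matrices)}
Let $A$ be a Borel function on a Gaussian space of any dimension, with $r\times r$ values satisfying $0\preceq A\preceq I$. Let $0<t,\eta<1$ and $\lambda=\lceil\log_2(4r/\eta^2)\rceil$. There is an SoS-matrix $\hat A$ of degree at most $C\lambda^5t^{-3}$ such that
\[
\|U_tA-\hat A\|_2\le\eta.
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Set $\tau=t/(2\lambda^2)$. For $0\preceq B\preceq I$, define $\mu(B)=\E\Tr B$ and $\mathcal H(B)=\E\Tr(B\log B)$. The semigroup preserves $\mu$, and Jensen's inequality gives
\begin{equation}\label{entropyrange}
-\mu(B)\log\big(r/\mu(B)\big)\le\mathcal H(B)\le0.
\end{equation}
Consider the decomposition
\begin{equation}\label{peel}
U_\tau B=(U_\tau\sqrt B)^2+V.
\end{equation}
Here $V$ is the conditional variance of the symmetric matrix $\sqrt B$, so $0\preceq V\preceq I$. We claim that
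\begin{equation}\label{entropydrop}
\mu(V)\le\mathcal H(B)-\mathcal H(U_\tau B).
\end{equation}

For $a,b\ge0$ we have $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Apply this to pairs of eigenvalues of $B_1,B_2\succeq0$, weighted by the squared inner products of their eigenvectors. This gives
\[
\Tr\big[B_1(\log B_1-\log B_2)-B_1+B_2\big]\ge\|\sqrt{B_1}-\sqrt{B_2}\|_F^2.
\]
Take $B_1=B(y)$ and $B_2=U_\tau B(y')$, where $y,y'$ are $e^{-\tau}$-correlated, so that $B_2=\E[B_1\mid y']$. The left-hand side has expectation $\mathcal H(B)-\mathcal H(U_\tau B)$. The right-hand side has expectation at least $\mu(V)$, because $U_\tau\sqrt B(y')$ is the best mean-square predictor of $\sqrt{B(y)}$ from $y'$. This proves \eqref{entropydrop}.

Suppose now that $\mu(A)>\eta^2/4$. By \eqref{entropyrange}, $\mathcal H$ decreases by at most $\lambda\mu(A)$ along the sequence $A,U_\tau A,\dots,U_{2\lambda\tau}A$. At one of these $2\lambda$ steps, it decreases by at most $\mu(A)/2$. Apply \eqref{peel} at that step. It removes a square and leaves a positive semidefinite remainder $V\preceq I$ with $\mu(V)\le\mu(A)/2$.

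Repeat this procedure on the remainder until its mean trace is at most $\eta^2/4$. This takes at most $\lambda$ rounds and total time at most $2\lambda^2\tau=t$. Applying the semigroup for the unused time, we obtain
\[
U_tA=\sum_jU_{t_j}(\beta_j^2)+V,\qquad\beta_j=U_\tau\alpha_j,\qquad0\preceq\alpha_j\preceq I,
\]
with at most $\lambda$ terms, $t_j\ge0$, and $\|V\|_2^2\le\mu(V)\le\eta^2/4$.

Apply Lemma \ref{lem:approx} entrywise to obtain symmetric polynomial matrices $\hat\beta_j$ with entrywise $L^4$ error at most $\vartheta=\eta/(6\lambda r)$. Degree $\mathcal O(\lambda^5t^{-3})$ suffices. Then
\[
\|\beta_j^2-\hat\beta_j^2\|_2\le2r\vartheta+r^2\vartheta^2\le\eta/(2\lambda).
\]
Set $\hat A=\sum_jU_{t_j}(\hat\beta_j^2)$. Each term is an average of squares of polynomial matrices of bounded degree, and so is an SoS-matrix. The error bound follows because $U_{t_j}$ contracts $L^2$.
\end{proof}

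\subsection{A Planted Distribution with Negative Divergence}\label{sec:planted}

From now on, $N$ is sufficiently large, and
\[
\nu=\tfrac1{300},\qquad t=N^{-\nu},\qquad\rho=e^{-t}.
\]
Let $\psi$ be a polynomial in $\|s\|^2$ whose coefficients do not depend on $N$, and let $N^{-\nu/10}\le\epsilon\le1$. Implied constants may depend on $\psi$.

We use variables $x=(x_1,\dots,x_4)$, $y=(y_1,\dots,y_4)$ and $v$, with $x_i,y_i,v\in\R^N$. Write $W[y]=W[y_1,\dots,y_4,\cdot]\in\R^N$, and define
\begin{equation}\label{Kdef}
X=\Big(x,\frac v{\sqrt N}\Big),\qquad Y=\Big(y,-\frac{W[y]}{\sqrt N}\Big),\qquad
K=\frac1\epsilon D_\psi(Y,X)+D_{\bar q}(Y,X)+\frac12.
\end{equation}
Thus $K$ is a polynomial of bounded degree in $(W,x,v,y)$. Under the \emph{null distribution} $\PP_0$, these variables are independent, $W$ and $v$ are standard Gaussian, and $x_i,y_i\sim\mathcal N(0,I/N)$. Norms of functions and the operators $U_t$ always refer to $\PP_0$.

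Under the \emph{planted distribution} $\PP_1$, the four pairs $(x_i,y_i)$ are independent, and each consists of $\rho$-correlated $\mathcal N(0,I/N)$ vectors. Let $W_l$ be the slice of $W$ with last index $l$. Given $(x,y)$, the rows
\[
R_l=(W_l,v_l)\in(\R^N)^{\otimes4}\oplus\R,\qquad l=1,\dots,N,
\]
are independent centred Gaussians with covariance $I+P$. We now define $P=P(x,y)$.

Let $\mathcal A$ be the event that the Gram matrix of each pair $(x_i,y_i)$ is entrywise within $N^{-1/3}$ of its mean. Outside $\mathcal A$, put $P=0$. On $\mathcal A$, define
\[
e_I=z_1\otimes\dots\otimes z_4\quad\text{for }I\subseteq[4]=\{1,2,3,4\},\qquad
z_i=\begin{cases}y_i,&i\in I,\\x_i,&i\notin I.\end{cases}
\]
Add an index $\bullet$, with $|\bullet|=0$, and let $e_\bullet$ be the unit vector of the summand $\R$. Let $\Sigma^0$ be the Gram matrix of these $17$ vectors, and let $(e^I)$ be the dual basis in their span. The least eigenvalue of $\Sigma^0$ is $\Omega(t^4)$, so $\|e^I\|=\mathcal O(t^{-2})$.

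Define a symmetric matrix $\Sigma$ by changing only the following entries of $\Sigma^0$, where $I,J\subseteq[4]$:
\begin{align*}
\Sigma_{IJ}&=0&&\text{if }|I|\le1\text{ and }|J|\ge3,\\
\Sigma_{\bullet J}&=-\rho\,\Sigma^0_{[4]J}/\|e_{[4]}\|&&\text{if }|J|\ge3,\\
\Sigma_{II}&=t^{-5}&&\text{if }|I|=2.
\end{align*}
Set $\pi=\Sigma-\Sigma^0$ and $P=\sum_{I,J}\pi_{IJ}\,e^I(e^J)^T$, summing over all $17$ indices.

We check that $I+P\succ0$. Take independent Gaussian vectors $(Z_I)_{|I|\le1}$ and $(Z_I)_{|I|\ge3}$, indexed by subsets, each with the covariance given by $\Sigma^0$. With an independent standard Gaussian $g$, put
\[
Z_\bullet=-\rho Z_{[4]}/\|e_{[4]}\|+\sqrt{1-\rho^2}\,g.
\]
The joint covariance of these variables is the submatrix of $\Sigma$ that omits the sets of size two. Its least eigenvalue is $\Omega(t^4)$. All off-diagonal entries of $\Sigma$ are $\mathcal O(1)$, so its Schur complement is $t^{-5}I-\mathcal O(t^{-4})\succ0$. Hence $\Sigma\succ0$. Now $\Sigma$ is the matrix of the quadratic form $I+P$ in the basis $(e_I)$, and $P$ vanishes on the orthogonal complement of their span. Thus $\PP_1$ is well defined.

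The construction has the following properties:
\begin{equation}\label{support}
|\pi_{IJ}|=\mathcal O(t^{-5}),\qquad\pi_{IJ}\ne0\ \Longrightarrow\ 3\le|I|+|J|\le5.
\end{equation}
The second says that, when either $x$ or $y$ is revealed, every term of $P$ that affects the corresponding point and the tensor still contains at least three hidden directions.

\begin{lemma}\label{lem:transfer}\textbf{(Each side looks Gaussian)}
Let $F$ be a polynomial of degree at most $N^{1/10}$, either in $(W,x,v)$ or in $(W,y)$. Then
\[
\E_1F^2\le15\,\E_0F^2,\qquad|\E_1F-\E_0F|\le2N^{-1/8}\|F\|_2.
\]
\end{lemma}

\begin{proof}
We use a low-degree likelihood ratio calculation of the kind in \cite{BKW}. Consider first $F(W,x,v)$, and condition on $x$.

On the Hermite polynomials of degree $k$ in the rows, expectation under covariance $I+P$ is the inner product with a polynomial $\mathcal L_k(P)$ in the same space. The identity $\E e^{\langle\xi,R_l\rangle-\|\xi\|^2/2}=e^{\xi^TP\xi/2}$ shows that $\mathcal L_k=0$ for odd $k$, and that $\mathcal L_{2j}$ is a homogeneous polynomial of degree $j$ in $P$. For small $P,P'$, integrating the product of the two Gaussian likelihood ratios gives $\det(I-PP')^{-N/2}$. By homogeneity,
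\begin{equation}\label{det}
\sum_{j\ge0}z^j\langle\mathcal L_{2j}(P),\mathcal L_{2j}(P')\rangle=\det(I-zPP')^{-N/2}
\end{equation}
as formal power series, for all symmetric $P,P'$.

Let $y,y'$ be conditionally independent copies given $x$, and let $P,P'$ be the corresponding matrices. The components of $y_i$ and $y_i'$ orthogonal to $x_i$ have independent uniform directions. Let $\omega$ be the largest absolute inner product of these two directions, over $i\in[4]$. The moments of a coordinate on the sphere give
\[
\E\omega^k\le(Ck/N)^{k/2}.
\]

Suppose that both samples lie in $\mathcal A$; otherwise $PP'=0$. For $I\subseteq[4]$, the vector $e^I$ is a tensor product of dual vectors, and its $i$th factor is orthogonal to $x_i$ when $i\in I$. Each $i\in I\cup J$ therefore contributes a factor of at most $\omega$ to the normalized inner product of $e^I$ and $e'^J$. Hence
\[
\Gamma_{IJ}:=\langle e^I,e'^J\rangle=\mathcal O\big(t^{-4}\omega^{(|I|+|J|)/2}\big).
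\]
This also holds for the index $\bullet$. With $\Theta=\operatorname{diag}(\omega^{|I|/2})$, we can write $\Gamma=\Theta\widetilde\Gamma\Theta$, where $\|\widetilde\Gamma\|=\mathcal O(t^{-4})$. By \eqref{support}, $\|\Theta\pi\Theta\|=\mathcal O(t^{-5}\omega^{3/2})$, and the same holds for $\pi'$. The nonzero eigenvalues of $PP'$ are those of
\[
(\Theta\pi\Theta)\,\widetilde\Gamma\,(\Theta\pi'\Theta)\,\widetilde\Gamma^T.
\]
There are at most $17$, and each is $\mathcal O(t^{-18}\omega^3)$ in modulus. The coefficient of $z^j$ in \eqref{det} is thus at most $(CNt^{-18}\omega^3)^j$ in modulus. For $\bar{\mathcal L}_{2j}=\E_1[\mathcal L_{2j}(P)\mid x]$ and $1\le j\le N^{1/10}$, we obtain
\begin{equation}\label{Lbound}
\|\bar{\mathcal L}_{2j}\|_2^2\le\big(Ct^{-18}j^{3/2}N^{-1/2}\big)^j\le N^{-j/4}.
\end{equation}

Since $\bar{\mathcal L}_0=1$, Cauchy--Schwarz gives the second assertion conditionally on $x$. For the first, put $k=\lfloor N^{1/10}\rfloor$. By H\"older's inequality, \eqref{hyper} and \eqref{Lbound}, with norms taken over the rows,
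\[
\E_1[F^2\mid x]\le\|F\|_{2+2/k}^2\sum_{j=0}^k\|\bar{\mathcal L}_{2j}\|_{k+1}
\le e^2\|F\|_2^2\sum_{j\ge0}(kN^{-1/8})^j\le15\|F\|_2^2.
\]
Now average over $x$, which has the same law under $\PP_0$ and $\PP_1$.

For $F(W,y)$, condition on $y$, omit the index $\bullet$, and replace $|I|$ by $4-|I|$. By \eqref{support}, $(4-|I|)+(4-|J|)\ge3$ whenever $\pi_{IJ}\ne0$, so the same proof applies.
\end{proof}

\begin{lemma}\label{lem:negative}\textbf{(The planted value of $K$ is close to $-\frac12$)}
With $U_t$ acting on all the variables,
\[
\E_1\,U_t\big[(2K+1)^2\big]=\mathcal O(t^2/\epsilon^2).
\]
\end{lemma}

\begin{proof}
Draw a sample from $\PP_1$ and apply the noise defining $U_t$. We denote the resulting vectors by $\tilde x,\tilde y$ and their tensor products by $\tilde e_I$, with $\tilde e_\bullet=e_\bullet$. Given $(x,y,\tilde x,\tilde y)$, the noisy rows $\tilde R_l$ are independent with covariance $I+\rho^2P$.

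Except with probability $e^{-\Omega(N^{1/3})}$, all inner products among $x_i,y_i,\tilde x_i,\tilde y_i$ are within $N^{-1/3}$ of their means. The exceptional event contributes a negligible amount, because $\|P\|$ and the fourth moment of $K$ are polynomially bounded in $N$. Outside this event,
\[
\langle\tilde e_I,\tilde e_J\rangle=\Sigma^0_{IJ}+\mathcal O(t),\qquad
\langle\tilde e_I,e^J\rangle=\mathbf 1_{I=J}\,(1+\mathcal O(t))+\mathcal O(N^{-1/3}/t).
\]
Put $Z_{I,l}=\langle\tilde R_l,\tilde e_I\rangle$. Since $t^{-6}N^{-1/3}\le t$, we obtain the conditional covariances
\[
\E[Z_{I,l}Z_{J,l}]=\Sigma_{IJ}+\mathcal O(t)\qquad\text{whenever }|I|,|J|\ne2.
\]

Evaluate $X,Y,\bar q$ at the noisy sample. By Euler's identity, $D_{\bar q}(Y,X)=\bar q(Y)+4\bar q(X)-\nabla\bar q(X)^TY$. Therefore
\[
D_{\bar q}(Y,X)=\frac1N\sum_{l=1}^N\Big(-Z_{[4],l}^2+4Z_{\bullet,l}Z_{\emptyset,l}+Z_{\emptyset,l}Z_{[4],l}-\sum_{i=1}^4Z_{\bullet,l}Z_{\{i\},l}\Big).
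\]
The first term has conditional mean $-1+\mathcal O(t)$. The others have conditional mean $\mathcal O(t)$, because the corresponding entries of $\Sigma$ vanish. The conditional variance of the average is $\mathcal O(1/N)$. Hence $D_{\bar q}+1$ has mean square $\mathcal O(t^2)$.

Finally,
\[
\|Y-X\|^2=\sum_{i=1}^4\|\tilde y_i-\tilde x_i\|^2+\frac1N\sum_{l=1}^N(Z_{[4],l}+Z_{\bullet,l})^2.
\]
The first sum is $\mathcal O(t)$, and each $Z_{[4],l}+Z_{\bullet,l}$ is a centred Gaussian with variance $\mathcal O(t)$. All fixed moments of $\|X\|$ and $\|Y\|$ are bounded. Since $|D_\psi(Y,X)|\le C(1+\|X\|+\|Y\|)^C\|Y-X\|^2$, the mean square of $D_\psi$ is $\mathcal O(t^2)$. The claim follows from $2K+1=2\epsilon^{-1}D_\psi+2(D_{\bar q}+1)$.
\end{proof}

\subsection{Overall Lower Bound}\label{sec:overall}

\begin{theorem}\label{thm:tech}\textbf{(Random quintic perturbations)}
Let $\psi$ and $\epsilon$ be as in Section \ref{sec:planted}, and let $N$ be sufficiently large. With probability at least $1-N^{-\nu}$, we have $W\in\G$ and the following holds. If $\psi+\epsilon\bar q$ is convex, then no function $F$ with
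\begin{equation}\label{accuracy}
|F(s)-\psi(s)-\epsilon\bar q(s)|\le\epsilon/4\qquad\text{for all }\|s\|\le200
\end{equation}
has an SDP representation of size $2^{N^{\nu/10}}$.
\end{theorem}

\begin{proof}
Let $K^t$ be obtained by applying $U_t$ to $K$ in the variables $(x,v,y)$ only. Put $\ell=\lceil N^{4\nu}\rceil$. Let $\G'$ be the set of $W\in\G$ for which there are SoS polynomials $a_W(y)$ and $b_W(x,v)$, of degree at most $2\ell$ and Gaussian mean at most $1/N$, such that
\begin{equation}\label{certificate}
K^t+a_W+b_W\quad\text{is SoS in }(x,v,y).
\end{equation}
This set is semialgebraic. We show that a small representation forces $W\in\G'$, and then that $\G'$ has small probability.

\smallskip\noindent\textbf{Step 1 (smoothing in the two points).}
Fix $W\in\G$ such that $\psi+\epsilon\bar q$ is convex and some $F$ satisfying \eqref{accuracy} has a representation of size $2^{N^{\nu/10}}$. Let $\chi(x,v)$ be the indicator of $\{\|x_i\|\le2\ \forall i,\ \|v\|\le2\sqrt N\}$, and let $\chi'(y)$ be that of $\{\|y_i\|\le2\ \forall i\}$. On these sets, $\|X\|,\|Y\|\le200$ and $K\le N$. By Lemma \ref{lem:fact}(3) and (4), with $r=\lceil2^{N^{\nu/10}}\rceil+5N+2$,
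\[
\chi\chi'K=rN\Tr A(y)B(x,v),\qquad0\preceq A,B\preceq I,
\]
where $A,B$ have order $r$.

Regard kernels as operators between the Gaussian $L^2$ spaces of $y$ and of $(x,v)$, and write $\|\cdot\|_*$ for the nuclear norm. This norm does not increase under $U_t$, and $\|\Tr A_1B_1\|_*\le\|A_1\|_2\|B_1\|_2$ for any matrix functions $A_1(y),B_1(x,v)$. The kernel $K-\chi\chi'K$ has rank $\mathcal O(N)$ and $L^2$ norm $e^{-\Omega(N)}$, so its nuclear norm is $e^{-\Omega(N)}$.

Apply Lemma \ref{lem:smooth} to $A$ and $B$ with $\eta=r^{-3}$. The resulting SoS-matrices $\hat A,\hat B$ have degree $\mathcal O(N^{7\nu/2})\le\ell$, and
\[
\|K^t-rN\Tr\hat A\hat B\|_*\le e^{-\Omega(N)}+rN(2\sqrt r\,\eta+\eta^2)\le1/N.
\]
The kernel on the left is a polynomial of degree at most $\ell$ in each group of variables. Its singular value decomposition writes it as $\sum_ia_i(y)b_i(x,v)$, with polynomials of degree at most $\ell$ such that
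\[
\sum_i\|a_i\|_2^2=\sum_i\|b_i\|_2^2\le1/N.
\]
The polynomial $\Tr\hat A\hat B$ is SoS. Hence \eqref{certificate} holds with $a_W=\frac12\sum_ia_i^2$ and $b_W=\frac12\sum_ib_i^2$, and $W\in\G'$.

\smallskip\noindent\textbf{Step 2 (smoothing in the tensor).}
Choose $a_W,b_W$ semialgebraically on $\G'$, and set them to zero elsewhere. Since $(2K^t+1)^2-1=4(K^t)^2+4K^t$, the polynomial
\begin{equation}\label{Sdef}
S_W=\mathbf 1_\G\,(2K^t+1)^2-\mathbf 1_{\G'}+4a_W+4b_W
\end{equation}
is SoS in $(x,v,y)$ for every $W$, and has degree at most $2\ell$.

Choose positive semidefinite Gram matrices of $S_W,a_W,b_W$ in orthonormal Hermite bases, semialgebraically in $W$. Their order is $N^{\mathcal O(\ell)}$. Their traces are the Gaussian means of these polynomials, which are $\mathcal O(\epsilon^{-2})\le N$. Apply Lemma \ref{lem:smooth}, now in the variable $W$, to these three matrices divided by $N$ and to the scalar $\mathbf 1_{\G'}$. We take $\eta=\exp(-N^{5\nu})$, so that $\lambda=\mathcal O(N^{5\nu})$.

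Write $U_t^W$ for the semigroup in $W$. We obtain polynomials
\[
\hat S(W,x,v,y),\qquad\hat a(W,y),\qquad\hat b(W,x,v),\qquad\hat g(W),
\]
each SoS jointly in its variables and of degree $\mathcal O(N^{28\nu})\le N^{1/10}$. By \eqref{hyper}, they are within $N^{\mathcal O(\ell)}\eta$ in $L^2(\PP_0)$ of $U_t^WS_W$, $U_t^Wa_W$, $U_t^Wb_W$ and $U_t^W\mathbf 1_{\G'}$, respectively. By \eqref{Sdef} and $\PP_0(\G)\ge1-e^{-N}$, the polynomial
\begin{equation}\label{Edef}
\mathcal E=U_t^W\big[(2K^t+1)^2\big]-\hat g+4\hat a+4\hat b-\hat S
\end{equation}
satisfies $\|\mathcal E\|_2\le N^{\mathcal O(\ell)}\eta+e^{-\Omega(N)}$.

\smallskip\noindent\textbf{Step 3 (the planted expectation).}
The degree of $\mathcal E$ in $y$ is at most $2\ell$. Expand it as $\sum_\gamma\mathcal E_\gamma(W,x,v)\phi_\gamma(y)$, with $N^{\mathcal O(\ell)}$ orthonormal Hermite polynomials $\phi_\gamma$. The law of $y$ is the same under $\PP_0$ and $\PP_1$. Cauchy--Schwarz and Lemma \ref{lem:transfer} therefore give
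\[
|\E_1\mathcal E|\le\sqrt{15}\sum_\gamma\|\mathcal E_\gamma\|_2\le N^{\mathcal O(\ell)}\|\mathcal E\|_2\le1/N,
\]
where we used $\ell\log N=o(N^{5\nu})$.

We now bound the expectations of the terms in \eqref{Edef}.
\begin{itemize}
\item By Jensen's inequality and Lemma \ref{lem:negative}, $\E_1U_t^W[(2K^t+1)^2]=\mathcal O(t^2/\epsilon^2)$.
\item Lemma \ref{lem:transfer}, applied to each square, gives $\E_1\hat a\le15\,\E_0\hat a=\mathcal O(1/N)$, and likewise $\E_1\hat b=\mathcal O(1/N)$.
\item The second part of Lemma \ref{lem:transfer} gives $\E_1\hat g\ge\PP_0(\G')-\mathcal O(N^{-1/8})$.
\item Since $\hat S$ is SoS, $\E_1\hat S\ge0$.
\end{itemize}
It follows that
\[
\PP_0(\G')=\mathcal O\big(t^2/\epsilon^2+N^{-1/8}\big)=\mathcal O(N^{-9\nu/5}).
\]
Thus $\G\setminus\G'$ has probability at least $1-N^{-\nu}$, and Step 1 completes the proof.
\end{proof}

We can now state the result for Taylor models. Put $c=\nu/20$ and $c_1=\kappa/(4\cdot200^5)$.

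\begin{theorem}\label{thm:main}\textbf{(Lower bound for $p\ge5$)}
Fix $p\ge5$. Let $n=5N$ be sufficiently large, let $q$ be the random form \eqref{qdef}, and let
\[
m_\sigma(s)=\frac12\|s\|^2+q(s)+\frac\sigma{p'}\|s\|^{p'}.
\]
For each $\sigma\in[1,n^c]$, the following statements hold with probability at least $1-n^{-c}$.
\begin{enumerate}
\item $\|\nabla^5q\|_{[5]}\le1$, and $\nabla^2m_{\sigma'}\succeq\frac56I$ on $\R^n$ for every $\sigma'\ge1$.
\item No function within $c_1\sigma^{-5/(p'-2)}$ of $m_\sigma$ on the unit ball has an SDP representation of size $2^{n^c}$.
\item No $m_{\sigma'}$ with $0\le\sigma'\le\sigma$ has an SDP representation of size $2^{n^c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $W\in\G$ and $\sigma'\ge1$,
\[
\nabla^2m_{\sigma'}(s)\succeq\big(1-\tfrac16\|s\|^3+\sigma'\|s\|^{p'-2}\big)I\succeq\tfrac56I.
\]
This proves the first statement. Put $\varrho=\sigma^{-1/(p'-2)}/200$. Then $\varrho^{-2}m_\sigma(\varrho s)=\psi(s)+\epsilon\bar q(s)$, where
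\[
\psi(s)=\frac12\|s\|^2+\frac{200^{2-p'}}{p'}\|s\|^{p'},\qquad\epsilon=\kappa\varrho^3\ge N^{-\nu/10}.
\]
Since $200\varrho\le1$ and $\varrho^2\epsilon/4=c_1\sigma^{-5/(p'-2)}$, Theorem \ref{thm:tech} gives the second statement, with the larger size $2^{N^{\nu/10}}$. Finally, a representation of $m_{\sigma'}$ of size $2^{n^c}$ would give one of $m_\sigma$ of size $2^{n^c}+\mathcal O(n)\le2^{N^{\nu/10}}$, by adding a nonnegative multiple of $\|s\|^{p'}$.
\end{proof}

\begin{remark}\textbf{(A well-conditioned convex sextic)}
For $p=5$ and $\sigma=1$, the model has degree six, the accuracy in Statement 2 is an absolute constant, and $\frac56I\preceq\nabla^2m_1\preceq7I$ on the unit ball. Projected gradient descent therefore minimizes $m_1$ plus any linear function over that ball at a dimension-free linear rate. The obstruction is specific to semidefinite formulations.
\end{remark}

\section{Consequences for Regularization Methods}\label{sec:conseq}

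For $p=3,4$, the weights of Section \ref{sec:upper} can take the place of $\bar\sigma$ in the framework of \cite{CZ}. They keep the model convex and its SDP of polynomial size, and they remove the dimension from \eqref{CZbound}. For higher orders, the dimension must enter the iteration count.

\begin{corollary}\label{cor:iter}\textbf{(Dimension-dependent iteration counts)}
Fix $p\ge5$ and let $n=5N$ be sufficiently large. There is a $\frac12$-strongly convex function $f$ on $\R^{n+1}$, with $f(0)-\min f=\frac12$ and with derivatives of orders $2,\dots,p+1$ bounded independently of $n$, that has the following property. Consider any method that starts at $0$ and takes each step by minimizing a model \eqref{model}, with any $\sigma\ge0$, that has an SDP representation of size $2^{n^c}$. It needs at least $\frac12n^{c/(p'-1)}$ steps to reach $\|\nabla f\|\le\frac12$.
\end{corollary}

\begin{proof}
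Take $q$ from Theorem \ref{thm:main} with $\sigma=n^c$. Let $\chi$ be a fixed smooth function with compact support that equals $1$ near $0$, and set
\[
f(x,z)=\tfrac12\|x\|^2+\chi(\|x\|^2/r_0^2)\,q(x)+\tfrac12(z-1)^2.
\]
The middle term has Hessian $\mathcal O(r_0^3)$, so a small constant $r_0>0$ gives the stated properties of $f$.

At a point $(0,z)$ with $0\le z\le1$, the model restricted to the first $n$ variables is $m_\sigma$ plus a constant. Statement 3 of Theorem \ref{thm:main} forces $\sigma>n^c$. The model is then strongly convex, and its minimizer is $(0,\zeta)$, where $\zeta+\sigma\zeta^{p'-1}=1-z$. Thus the iterates stay on the segment from $(0,0)$ to $(0,1)$, and each step has length at most $n^{-c/(p'-1)}$. On this segment, $\|\nabla f\|=1-z$.
\end{proof}

This applies in particular to SoS-convex models. Without strong convexity, even a weight that depends on the dimension may be of no help.

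\begin{corollary}\textbf{(Convex objectives for which no weight suffices)}
For all sufficiently large $n=5N$, there is a convex form $Q$ of degree six in $n+1$ variables with no SDP representation of size $2^{n^c}$. Moreover, for every $p\ge6$ and every $\sigma\ge0$, the model \eqref{model} of $Q$ at the origin has no such representation.
\end{corollary}

\begin{proof}
Let $Q(s,s_0)=(\|s\|^2+s_0^2)^3+s_0q(s)$ and $w=(s,s_0)$. The first term has Hessian $\succeq6\|w\|^4I$. For $W\in\G$, the second has Hessian of norm at most $\|w\|^4$, so $Q$ is convex. Choose $W$ by Theorem \ref{thm:tech}, with $\psi=(1+\|s\|^2)^3$ and $\epsilon=\kappa$. Then $Q(s,1)=\psi(s)+\epsilon\bar q(s)$.

For $p\ge6$, the model is $m_\sigma(w)=Q(w)+\frac\sigma{p'}\|w\|^{p'}$, with $p'\ge8$. As $\varrho\to0$, the functions $s\mapsto\varrho^{-6}m_\sigma(\varrho s,\varrho)$ converge to $Q(s,1)$ uniformly on $\|s\|\le200$. A representation of $m_\sigma$ gives one of the same size for each of them, so Theorem \ref{thm:tech} applies. The case $\sigma=0$ is the first claim.
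\end{proof}

\section{Conclusion}\label{sec:concl}

Taylor models admit SDP representations of polynomial size with dimension-free regularization for $p=3,4$, and fail to do so in general for every $p\ge5$. At orders three and four, the dimension dependence of the SoS weight can be removed by changing the formulation. From order five onwards, a weight that grows as a power of $n$ is unavoidable for semidefinite programming.

Several questions remain. We have not optimized the exponent $c$, which is very small, and the hard polynomials are random rather than explicit. For $p=4$, we have bounded the size of the representation but not the cost of constructing it. Finally, Lemma \ref{lem:quartic} uses a constant margin of convexity, and we do not know whether every convex quartic has an SDP representation of polynomial size.

\appendix

\section{Proof of Lemma \ref{lem:fact}}\label{app:fact}

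\textbf{Statement 1.} Let $D_F=\Tr A(y)B(x)$. Consider the pairs $(s,\tau)$ for which there are $Z\succeq0$ and $\mu\ge0$ with
\[
\tau-F(x)-\nabla F(x)^T(s-x)=\Tr ZB(x)+\mu\qquad\text{for all }x.
\]
These affine equations reduce to finitely many. Taking $x=s$ shows that every such pair lies in the epigraph. Conversely, for a point of the epigraph, take $Z=A(s)$ and $\mu=\tau-F(s)$.

\smallskip\noindent\textbf{Statement 2.} Consider the points $s$ for which some $Z\succeq0$ satisfies $\nabla F(x)^T(x-s)=\Tr ZB(x)$ for all $x\in\partial S$. They form a convex set that contains $\partial S$ and lies in every supporting half-space of $S$. This set is $S$.

\smallskip\noindent\textbf{Statement 3.} The epigraph of $\widetilde F$ over $\mathbb B$ has a representation of size $r+n+1$. Restrict its variables to the affine hull of the feasible set, and its matrix to the range at a relative interior point. The representation is then strictly feasible. For $x\in\mathbb B$, the affine function
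\[
(s,\tau)\mapsto\tau+\varepsilon-F(x)-\nabla F(x)^T(s-x)
\]
is nonnegative on this epigraph, because $F$ is convex. By SDP duality, on the feasible set it equals $\Tr\mathcal B(s,\tau,w)B(x)+\mu(x)$, with $B(x)\succeq0$ and $\mu(x)\ge0$. Evaluate it at a feasible point above $(y,F(y)+\varepsilon)$. This gives the factorization, with one extra diagonal entry for $\mu$. All choices can be made semialgebraically.

\smallskip\noindent\textbf{Statement 4.} Compress both factors to the span of the ranges of the $B(x)$. Some finite sum of the $B(x)$ is then positive definite, so the $A(y)$ are bounded. Compress again to the span of the ranges of the $A(y)$. Choose a matrix of maximal determinant in their closed convex hull, and apply a congruence that makes it the identity, with the inverse congruence on $B$. Optimality gives $\Tr A(y)\le r$. The bound $K\le\Delta$ gives $\Tr B(x)\le\Delta$. Divide the factors by $r$ and $\Delta$, and pad them with zeros. \qed

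\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

The argument uses a conformal map, as in work on heat smoothing and polynomial approximation \cite{MN,EI}. Let $\alpha=\sum_k\alpha_k$ be the Hermite expansion of $\alpha$. Complex hypercontractivity \cite{Weissler,Epperson} states that, in every dimension,
\[
\Big\|\sum_kz^k\alpha_k\Big\|_4\le\|\alpha\|_4\qquad\text{if }z\in\mathbb C\text{ and }|1-z^2|\le2(1-|z|^2).
\]
For $|z|<1$, this condition is equivalent to $\big|\arg\frac{1+z}{1-z}\big|\le\pi/3$.

For $|w|<1$, put $z(w)=w/(1+\sqrt{1-w^2})$. Then $\frac{1+z}{1-z}=\big(\frac{1+w}{1-w}\big)^{1/2}$, whose argument is less than $\pi/4$ in modulus. Hence
\[
\sum_kz(w)^k\alpha_k=\sum_jw^j\gamma_j
\]
is analytic in the unit disc and has $L^4$ norm at most $1$ there. Cauchy's formula gives $\|\gamma_j\|_4\le1$. Since $z(0)=0$, each $\gamma_j$ is a real polynomial of degree at most $j$. Finally, $z(1/\cosh\tau)=e^{-\tau}$, so the value at $w=1/\cosh\tau$ is $U_\tau\alpha$. Truncating the series after $j=\ell$ leaves an error of at most
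\[
\frac{(\cosh\tau)^{-\ell}}{\cosh\tau-1}\le2\tau^{-2}e^{-\ell\tau^2/3}.\qquad\qed
\]

\end{document}
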